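\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Sparse Signal Recovery via the Two-Parameter Penalty:\\
A Short Proof without Convex Decomposition\footnotetext{2020
{\it Mathematics Subject Classification}. Primary 94A12; Secondary 90C26, 90C20.
\endgraf {\it Key words and phrases.} sparse signal recovery, restricted isometry
property, nonconvex penalty, $\ell_p$ minimization, bilinear programming.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13cm}
{\small\textbf{Abstract}\quad
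In this article, we give a short self-contained proof of the exact and the stable
recovery theorems of Li, Chen, Ge, and Yang for the penalty $P_{a,p}$, where
$a\in(0,\infty)$ and $p\in(0,1]$. Earlier arguments write the tail of the error as a
convex combination of sparse vectors. We instead check the sign of one quadratic
polynomial at $0$--$1$ vectors, using polarization and the arithmetic--geometric mean
inequality, and reduce the general case to this one by maximizing a linear function
twice. The proof needs no normalization of the data and gives smaller stability
constants. For every $a$, it works up to the sharp restricted isometry bound of
R. Zhang and S. Li for $\ell_p$ minimization, which it also reproves.}
\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

Compressed sensing seeks to reconstruct a signal with few nonzero components from a
small number of linear measurements. Given $A\in\mathbb{R}^{M\times N}$ and
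$y\in\mathbb{R}^M$, the model problem is
\begin{equation}\label{eq-l0}
\min_{x\in\mathbb{R}^N}\|x\|_0\quad\text{subject to}\ \ Ax=y,
\end{equation}
where $\|x\|_0$ counts the nonzero components of $x$. With noise, the constraint
becomes $\|Ax-y\|_2\le\epsilon$. In practice one replaces $\|\cdot\|_0$ by a
continuous penalty, and the question is for which matrices the solution survives this
replacement.

The usual answer involves the restricted isometry property (RIP) of Cand\`es and Tao
\cite{CT05}. Call $x$ \emph{$k$-sparse} if $\|x\|_0\le k$, and let $\delta_k$ be the
least $\delta\ge0$ such that every $k$-sparse $x$ satisfies
\begin{equation}\label{eq-RIP}
(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2.
\end{equation}
Cai and Zhang \cite{CZ14} proved that $\ell_1$ minimization recovers all $s$-sparse
signals when $\delta_{2s}<\frac{\sqrt2}{2}$. For $\ell_p$ minimization with
$p\in(0,1]$, Zhang and Li \cite{ZL19} obtained the condition
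\begin{equation}\label{eq-ZL}
\delta_{2s}<\delta(p):=\frac{\eta}{2-p-\eta},\quad\text{where}\ \eta>0\
\text{and}\ p\eta^{\frac2p}+2\eta=2-p.
\end{equation}
Both bounds are sharp, by examples going back to Davies and Gribonval \cite{DG09}.
Recently, Li, Chen, Ge, and Yang \cite{LCGY26} introduced the penalty
$$
P_{a,p}(x):=\sum_{i=1}^N\frac{(a+1)|x_i|^p}{a+|x_i|^p},
$$
which for $p=1$ is the transformed $\ell_1$ penalty studied in \cite{ZX18}. Their main
results \cite[Theorems 2.10--2.12]{LCGY26} assert exact and stable recovery from
suitably normalized data when $\delta_{2s}<\overline\delta$, where
$\overline\delta<\delta(p)$ and $\overline\delta\to\delta(p)$ as $a\to\infty$.

The proofs of these bounds known to us rest on sparse convex decomposition, a technique
due to Cai and Zhang \cite{CZ14} and to G. Xu and Z. Xu \cite{XX13}, which is also used
in the recent works \cite{LCGHY26,Z26}. Its $\ell_p$ version \cite[Lemma 2.2]{ZL19}
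writes a vector $w$ with $\|w\|_\infty\le\alpha$ and $\|w\|_p^p\le s\alpha^p$ as a
convex combination $\sum_jc_jv_j$ of $s$-sparse vectors such that
\begin{equation}\label{eq-moment}
\sum_jc_j\|v_j\|_2^2\le\alpha^p\|w\|_{2-p}^{2-p}.
\end{equation}
In \cite{LCGY26}, which follows \cite{ZL19}, this lemma is combined with an
interpolation of norms, an identity containing a double sum over the $v_j$, and an
optimization in two real variables. The shortest existing route that we know to exact
$P_{a,p}$ recovery is to combine the theorem of Zhang and Li with the comparison
principle of Gribonval and Nielsen \cite{GN07} (see also \cite{LJG13}). That route
already reaches $\delta(p)$, but it contains the whole proof in \cite{ZL19}.

Our contribution is a shorter proof, which quotes none of these results. It differs from
the earlier ones in three ways.
\begin{enumerate}
\item[(i)] No decomposition is constructed. The decomposition lemma, the estimate
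\eqref{eq-moment}, and the double-sum identity give way to Lemma \ref{lem-round}, whose
proof consists of selecting the $s$ largest coefficients of a linear function, twice.
\item[(ii)] No interpolation or differentiation is needed. The equation in
\eqref{eq-ZL} enters through one use of the arithmetic--geometric mean inequality.
\item[(iii)] One inequality, Proposition \ref{prop-key}, yields all three theorems of
\cite{LCGY26}, with smaller constants and for an arbitrary scaling of the data.
\end{enumerate}
Three ideas are borrowed. Lemma \ref{lem-cone} is a form of the comparison in
\cite{GN07}. The proof of Lemma \ref{lem-round} adapts Konno's passage from convex
quadratic maximization to a bilinear program \cite{K76}; its conclusion could also be
reached by pipage rounding \cite{AS04}. Finally, the sparse vectors to which we apply the
RIP have, up to scalar factors, the same form as those in \cite{LCGY26,ZL19}.

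Section \ref{sec-main} contains the statements and their proofs, and Section
\ref{sec-con} a brief summary.

As for notation, $a\in(0,\infty)$ and $p\in(0,1]$ are fixed, and $s$ is a positive
integer with $2s\le N$. For $T\subset\{1,\ldots,N\}$, we write $T^\complement$ for its
complement, $\mathbf 1_T$ for its indicator vector, and $x_T$ for the vector obtained from
$x$ by setting the components outside $T$ to zero.

\section{$P_{a,p}$ Minimization}\label{sec-main}

Subsection \ref{sub-pen} isolates what we need from the penalty. The recovery theorems
are stated in Subsection \ref{sub-thm} and proved in Subsection \ref{sub-proof}.

\subsection{A Property of the Penalty $P_{a,p}$}\label{sub-pen}

From now on, $P(x):=\sum_{i=1}^N\rho(|x_i|)$, where $\rho:[0,\infty)\to[0,\infty)$
satisfies
\begin{equation}\label{eq-rho}
\rho(0)=0,\quad\rho\ \text{is concave and strictly increasing},\quad
t^{-p}\rho(t)\ \text{is nonincreasing}.
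\end{equation}
This covers $\|\cdot\|_p^p$. It also covers $P_{a,p}$, for which $\rho$ is a composition
of two increasing concave functions and $t^{-p}\rho(t)=\frac{a+1}{a+t^p}$.

\begin{lemma}\label{lem-cone}
Let $x^0$ be $s$-sparse, $P(x)\le P(x^0)$, and $u:=x-x^0\ne\mathbf 0$. Let $T$ index $s$
components of $u$ of largest magnitude and let $\alpha:=\|u_T\|_2/\sqrt s$. Then
$$
\|u_{T^\complement}\|_\infty\le\alpha\quad\text{and}\quad
\|u_{T^\complement}\|_p^p\le s\alpha^p.
$$
\end{lemma}

\begin{proof}
We have $\|u_{T^\complement}\|_\infty\le\|u_T\|_1/s\le\alpha$. Let $S$ be the support of
$x^0$. By \eqref{eq-rho}, $\rho$ is increasing and subadditive, so
$P(x^0)\ge P(x)\ge P(x^0)-P(u_S)+P(u_{S^\complement})$. Hence
$P(u_{T^\complement})\le P(u_{S^\complement})\le P(u_S)\le P(u_T)$. The monotonicity of
$t^{-p}\rho(t)$ and Jensen's inequality now give
\[
\frac{\rho(\alpha)}{\alpha^p}\|u_{T^\complement}\|_p^p\le P(u_{T^\complement})
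\le P(u_T)\le s\rho\left(\frac{\|u_T\|_1}{s}\right)\le s\rho(\alpha).\qedhere
\]
\end{proof}

\subsection{Exact and Stable Sparse Recovery}\label{sub-thm}

Let $\eta$ be as in \eqref{eq-ZL}. Fix any $\mu\in(0,\eta]$, that is, any $\mu>0$ with
\begin{equation}\label{eq-mu}
p\mu^{\frac2p}\le2-p-2\mu,
\end{equation}
and put
\begin{equation}\label{eq-d}
d:=\frac{\mu}{2-p-\mu}\quad\text{and}\quad\lambda:=(1-p)d,\quad\text{so that}\quad
(1+d)\mu=(2-p)d=d+\lambda.
\end{equation}
Then $0\le\lambda<d<1$, and the choice $\mu=\eta$ gives $d=\delta(p)$.

\begin{theorem}\label{thm-main}
Let $\rho$ satisfy \eqref{eq-rho} and let $A\in\mathbb{R}^{M\times N}$ satisfy
$\delta:=\delta_{2s}<d$. If $x^0\in\mathbb{R}^N$ is $s$-sparse and $P(x)\le P(x^0)$, then
$$
\|x-x^0\|_2\le\sqrt2\,C_0\|A(x-x^0)\|_2,\quad\text{where}\quad
C_0:=\frac{d(1-\lambda)\sqrt{1+\delta}}{d-\delta}+\sqrt{\frac{d\lambda}{d-\delta}}.
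$$
\end{theorem}

To state the results of \cite{LCGY26}, let $K:=\frac{a+1}{a}$, let $\overline\eta_0$ be
the positive root of $pt^{\frac2p}+2t=(2-p)K^{\frac p{2-p}}$, and define
$$
\overline\mu_0:=K^{-\frac p{2-p}}\overline\eta_0,\qquad
\overline\delta:=\frac{\overline\mu_0}{2-p-\overline\mu_0},
$$
and
$$
C_1:=\overline\mu_0\sqrt{1+K^{\frac2p}}\,
\frac{\sqrt{1+\delta_{2s}}\,(1-\overline\mu_0)(2-p)
+(2-p-\overline\mu_0)\sqrt{(1-p)(\overline\delta-\delta_{2s})}}
{(2-p-\overline\mu_0)^2(\overline\delta-\delta_{2s})}.
$$
The three parts of the next theorem contain, respectively, Theorems 2.10, 2.11, and 2.12
of \cite{LCGY26}. There the scaling factor $\beta$ is subject to a lower bound, and
$x^0$ and $x^{0,\epsilon}$ are taken to be $\ell_0$-minimizers.

\begin{theorem}\label{thm-LCGY}
Let $A\in\mathbb{R}^{M\times N}$ satisfy $\delta_{2s}<\overline\delta$, and let
$y\in\mathbb{R}^M$ and $\beta,\epsilon\in(0,\infty)$.
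\begin{enumerate}
\item[\rm(i)] If $x^0$ is $s$-sparse and $Ax^0=y$, then $x^0/\beta$ is the unique
minimizer of $P_{a,p}(x)$ subject to $Ax=y/\beta$, and $x^0$ is the unique minimizer of
\eqref{eq-l0}.
\item[\rm(ii)] For $x^0$ as in {\rm(i)}, every minimizer $x^\sharp$ of $P_{a,p}(x)$
subject to $\|Ax-y/\beta\|_2\le\epsilon$ satisfies
$\|\beta x^\sharp-x^0\|_2\le C_1\beta\epsilon$.
\item[\rm(iii)] If $x^{0,\epsilon}$ is $s$-sparse and
$\|Ax^{0,\epsilon}-y\|_2\le\epsilon$, then every minimizer $x^\sharp$ of $P_{a,p}(x)$
subject to $\|Ax-y/\beta\|_2\le\epsilon/\beta$ satisfies
$\|\beta x^\sharp-x^{0,\epsilon}\|_2\le2C_1\epsilon$.
\end{enumerate}
\end{theorem}

The following comments are not used in the proofs.

\begin{remark}\label{rem}
\begin{enumerate}
\item[(i)] By Theorem \ref{thm-main} with $\mu=\eta$, Theorem \ref{thm-LCGY} remains true
with $\delta(p)$ in place of $\overline\delta$ and $\sqrt2\,C_0$ in place of $C_1$. The
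construction of \cite{DG09} shows that, for each fixed $a$, no larger bound works for all
$s$. Indeed, let $b:=\eta^{1/p}$ and let $n\ge s$ be the largest integer less than
$s/\eta$. Let $u:=h+w\in\mathbb{R}^{s+n}$, where $h$ equals $1$ on $s$ indices, $w$
equals $b$ on the other $n$, and both vanish elsewhere. Put
$\theta:=\frac{s(1+b^2)}{s+nb^2}$ and let the rows of $A$ be an orthonormal basis of
$u^\perp$ multiplied by $\sqrt{2/(2-\theta)}$. Every $2s$-sparse $x$ satisfies
$\langle x,u\rangle^2\le\theta\|x\|_2^2\|u\|_2^2$, so
$\delta_{2s}\le\frac\theta{2-\theta}$. As $s\to\infty$, \eqref{eq-ZL} gives
$\theta\to\frac{2\eta}{2-p}$ and hence $\frac\theta{2-\theta}\to\delta(p)$. However,
$Ah=A(-w)$ and $P_{a,p}(-w/\beta)/P_{a,p}(h/\beta)\to n\eta/s<1$ as $\beta\to\infty$.
Thus $h/\beta$ is not recovered when $\beta$ is large.

\item[(ii)] Our proof also avoids a gap in \cite[Subsection 2.4]{LCGY26}, where
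\eqref{eq-moment} is used with $\alpha$ replaced by $\|w\|_\infty$. For $p=s=1$ and
$w=(1,1)$, that version would give $\sum_jc_j\|v_j\|_2^2\le2$, whereas
$\sum_jc_j\|v_j\|_2^2=\sum_jc_j\|v_j\|_1^2\ge\|w\|_1^2=4$. Theorem \ref{thm-LCGY} shows
that the three recovery theorems of \cite{LCGY26} nevertheless hold as stated.
\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{thm-main} and \ref{thm-LCGY}}\label{sub-proof}

Both theorems come from testing the error against a copy of itself whose tail is damped
by the factor $\lambda$.

\begin{proposition}\label{prop-key}
Let $A\in\mathbb{R}^{M\times N}$ and $\delta:=\delta_{2s}$. Suppose that
$h,w\in\mathbb{R}^N$ have disjoint supports, $h$ is $s$-sparse, $\|h\|_2^2=s$,
$\|w\|_\infty\le1$, and $\|w\|_p^p\le s$. Then
\begin{equation}\label{eq-key}
(d-\delta)\left(s+\lambda\|w\|_2^2\right)\le d\,\langle A(h+w),A(h+\lambda w)\rangle.
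\end{equation}
\end{proposition}

Its proof uses one lemma, on the set
$\Delta:=\{t\in[0,1]^N:\ t_1+\cdots+t_N\le s\}$.

\begin{lemma}\label{lem-round}
Let $F(t):=B(t,t)+L(t)$, where $L$ is affine and $B$ is a symmetric bilinear form on
$\mathbb{R}^N$ with $B(t,t)\ge0$ for every $2s$-sparse $t$. If $F(\mathbf 1_S)\le0$
whenever $|S|\le s$, then $F\le0$ on $\Delta$.
\end{lemma}

\begin{proof}
An affine function attains its maximum over $\Delta$ at some $\mathbf 1_S$ with
$|S|\le s$: select its $s$ largest coefficients and discard the negative ones. The
function $G(t,t'):=2B(t,t')+L(t)+L(t')$ is affine in each variable. Given $t\in\Delta$,
we maximize in the first variable and then in the second, and obtain sets $S$ and $S'$ of
size at most $s$ with
\begin{align*}
2F(t)=G(t,t)&\le G(\mathbf 1_S,t)\le G(\mathbf 1_S,\mathbf 1_{S'})\\
&=F(\mathbf 1_S)+F(\mathbf 1_{S'})
-B(\mathbf 1_S-\mathbf 1_{S'},\mathbf 1_S-\mathbf 1_{S'})\le0.\qedhere
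\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-key}]
Let $Q(x,z):=(1+\delta)\langle x,z\rangle-\langle Ax,Az\rangle$. Then \eqref{eq-RIP} reads
\begin{equation}\label{eq-Q}
0\le Q(x,x)\le2\delta\|x\|_2^2\quad\text{for every $2s$-sparse}\ x.
\end{equation}
For $t\in\mathbb{R}^N$, define $v=v(t)$ by $v_i:=t_iw_i/|w_i|^p$ if $w_i\ne0$ and
$v_i:=0$ otherwise, and let
$$
F(t):=d\,Q(h+v,h+\lambda v)-\delta(1+d)\left(s+\lambda\langle w,v\rangle\right).
$$
The point $t=(|w_1|^p,\ldots,|w_N|^p)$ lies in $\Delta$. At this point $v=w$, and
$F(t)\le0$ is exactly \eqref{eq-key}. The quadratic part of $F$ is
$d\lambda Q(v(t),v(t))$, which by \eqref{eq-Q} is nonnegative for $2s$-sparse $t$. By
Lemma \ref{lem-round}, it therefore suffices to show $F(t)\le0$ for $t=\mathbf 1_S$ with
$|S|\le s$.

For such $t$, the vector $v$ is $s$-sparse and its support is disjoint from that of $h$.
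On the support of $v$, we have $v_i^2=|w_i|^{2-2p}$ and $w_iv_i=|w_i|^{2-p}$. There, the
weighted arithmetic--geometric mean inequality and \eqref{eq-mu} give
$$
\mu^2v_i^2=(\mu w_iv_i)^{\frac{2-2p}{2-p}}\left(\mu^{\frac2p}\right)^{\frac p{2-p}}
\le\frac{(2-2p)\mu w_iv_i+2-p-2\mu}{2-p}=\frac{2\lambda w_iv_i+1-d}{1+d},
$$
where the last step uses $\frac\mu{2-p}=\frac d{1+d}$. Summing over these at most $s$
indices and adding $\|h\|_2^2=s$, we obtain
\begin{equation}\label{eq-norm}
(1+d)\|h+\mu v\|_2^2\le2\left(s+\lambda\langle w,v\rangle\right).
\end{equation}
The vectors $z_\pm:=d(h+v)\pm(h+\lambda v)$ are $2s$-sparse, and $z_+=(1+d)(h+\mu v)$ by
\eqref{eq-d}. Hence \eqref{eq-Q} and \eqref{eq-norm} yield
\begin{align*}
4d\,Q(h+v,h+\lambda v)&=Q(z_+,z_+)-Q(z_-,z_-)\\
&\le2\delta(1+d)^2\|h+\mu v\|_2^2
\le4\delta(1+d)\left(s+\lambda\langle w,v\rangle\right),
\end{align*}
which says that $F(\mathbf 1_S)\le0$.
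\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
We may assume that $u:=x-x^0\ne\mathbf 0$. With $T$ and $\alpha$ as in Lemma
\ref{lem-cone}, Proposition \ref{prop-key} applies to $h:=u_T/\alpha$ and
$w:=u_{T^\complement}/\alpha$. Drop the term $\lambda\|w\|_2^2$ from \eqref{eq-key} and
multiply by $\alpha^2$. The Cauchy--Schwarz inequality and \eqref{eq-RIP} then give
\begin{align*}
(d-\delta)\|u_T\|_2^2&\le d\,\langle Au,(1-\lambda)Au_T+\lambda Au\rangle\\
&\le d(1-\lambda)\sqrt{1+\delta}\,\|Au\|_2\|u_T\|_2+d\lambda\|Au\|_2^2.
\end{align*}
For nonnegative numbers, $X^2\le bX+c$ implies $X\le b+\sqrt c$. Thus
$\|u_T\|_2\le C_0\|Au\|_2$. Finally, $\|w\|_2^2\le\|w\|_p^p\le s=\|h\|_2^2$, so
$\|u\|_2\le\sqrt2\,\|u_T\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-LCGY}]
The equation defining $\overline\eta_0$ is equivalent to
$pK\overline\mu_0^{2/p}=2-p-2\overline\mu_0$. Since $K>1$, the choice
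$\mu:=\overline\mu_0$ satisfies \eqref{eq-mu}. For this choice,
$$
d=\overline\delta,\qquad d(1-\lambda)=\frac{\mu(1-\mu)(2-p)}{(2-p-\mu)^2},\qquad
\sqrt{d\lambda}=\frac{\mu\sqrt{1-p}}{2-p-\mu},
$$
and therefore $C_1=\sqrt{1+K^{2/p}}\,C_0>\sqrt2\,C_0$.

Apply Theorem \ref{thm-main} with $P:=P_{a,p}$ to the feasible $s$-sparse vector
$x^0/\beta$ in (i) and (ii), and to $x^{0,\epsilon}/\beta$ in (iii). Let $x$ be any
feasible point whose penalty does not exceed that of this vector, and let $u$ be their
difference. In the three cases, $\|Au\|_2$ is at most $0$, $\epsilon$, and
$2\epsilon/\beta$, respectively, so $\|u\|_2$ is at most $0$, $C_1\epsilon$, and
$2C_1\epsilon/\beta$. This proves all the assertions on $P_{a,p}$. Lastly, any minimizer
of \eqref{eq-l0} differs from $x^0$ by a $2s$-sparse vector in the kernel of $A$, which
vanishes because $\delta_{2s}<1$.
\end{proof}

\section{Conclusions}\label{sec-con}

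The exact and the stable recovery theorems of \cite{LCGY26}, and the sufficiency of the
sharp $\ell_p$ condition of \cite{ZL19}, all follow from the inequality \eqref{eq-key}.
By Lemma \ref{lem-round}, that inequality reduces to a computation with a single
$s$-sparse vector, so no convex decomposition is required. The penalty enters only
through Lemma \ref{lem-cone}, whose conclusion does not involve $a$. This is why neither
the parameter $a$ nor the scaling of the data restricts recovery below the bound
$\delta(p)$.

\begin{thebibliography}{99}

\bibitem{AS04} A. A. Ageev and M. I. Sviridenko, Pipage rounding: a new method of
constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004),
307--328.

\bibitem{CZ14} T. Cai and A. Zhang, Sparse representation of a polytope and recovery of
sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014), 122--132.

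\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans.
Inform. Theory 51 (2005), 4203--4215.

\bibitem{DG09} M. E. Davies and R. Gribonval, Restricted isometry constants where
$\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55 (2009),
2203--2214.

\bibitem{GN07} R. Gribonval and M. Nielsen, Highly sparse representations from
dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon.
Anal. 22 (2007), 335--355.

\bibitem{K76} H. Konno, Maximization of a convex quadratic function under linear
constraints, Math. Program. 11 (1976), 117--127.

\bibitem{LCGHY26} Z. Li, W. Chen, H. Ge, L. Huo and D. Yang, Stable image reconstruction
via two-parameter power-scale variation minimization, arXiv:2606.23083.

\bibitem{LCGY26} Z. Li, W. Chen, H. Ge and D. Yang, A novel two-parameter penalty:
relaxation degree analysis and sparse signal recovery, arXiv:2603.09722.

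\bibitem{LJG13} J. Liu, J. Jin and Y. Gu, Robustness of sparse recovery via
$F$-minimization: a topological viewpoint, arXiv:1301.0093.

\bibitem{XX13} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse
decomposition of signals, J. Oper. Res. Soc. China 1 (2013), 537--541.

\bibitem{ZL19} R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery via
$\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019), 566--584.

\bibitem{Z26} R. Y. Zhang, Sharp restricted isometry thresholds for global minima of
rank-restricted matrix LASSO, arXiv:2608.29018.

\bibitem{ZX18} S. Zhang and J. Xin, Minimization of transformed $L_1$ penalty: theory,
difference of convex function algorithm, and robust application in compressed sensing,
Math. Program. 169 (2018), 307--336.

\end{thebibliography}

\end{document}
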